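# Super-Twisting Control of Induced Seismicity in Reservoirs with Rough Coefficients and Limited Well Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez-Oribio and Stefanou proved that a MIMO super-twisting controller tracks regional pressures and seismicity rates of a PDE-ODE reservoir model in finite time. Their theorem presupposes that the closed-loop well rates and net injected volume are bounded. It also needs regular coefficients near the wells, wells separated from the region boundaries, and a small uncertainty in the control coefficient. We first remove the last three conditions and the volume bound, assuming bounded rates and a uniformly positive definite control coefficient. Next, when each region contains a well whose effect has known sign, we add limiters that enforce both bounds. The closed loop has global solutions and tracks exactly whenever the limiters have been idle for a prescribed time. Finally, for such wells, time-invariant coefficients and a rank condition on the open-loop transfer matrix, we prove that the rates stay bounded and that references compatible with the mass balance are tracked exactly in finite time. This result uses an initial shut-in and, in general, a stable allocation filter. With seismicity outputs, it requires a nondegenerate static response, slow references, and seismicity targets near the background. With pressure outputs alone these three restrictions disappear, and the rank condition is necessary for any causal controller. It can always be met by adding finitely many wells.

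## 1 Introduction

When a few inputs regulate a few averages of a PDE-ODE system, the tracking error obeys a finite-dimensional equation in which the distributed state appears as a perturbation. This perturbation carries the memory of past inputs, so its size and regularity depend on the controller that is meant to reject it.

Induced seismicity is an important example. Wells change the pore pressure of a reservoir, and the pressure rate drives the seismicity rate (SR) through a law of Dieterich type [4, 5]. After a region-wise design [2], Gutiérrez-Oribio and Stefanou [1] treated the point-wise model with the super-twisting algorithm [6], in the multivariable form of [7]. Theirs is the closest earlier result. They assume a forward-complete solution with bounded well rates and bounded net volume, deduce that the perturbation is Lipschitz, and select the gains from its Lipschitz constant. As they point out, the result is conditional on those bounds. They leave the analysis of saturation open and refer to [3] for a numerical study.

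Related sliding-mode results do not settle these questions. State-dependent perturbations [8] and saturation [9] have been analysed for scalar super-twisting loops. Balogoun, Marx and Plestan [10] treat infinite-dimensional plants, but their sliding variable is taken along an eigenfunction of the adjoint generator, which eliminates the memory. Polyakov [11] retains the memory, with a discontinuous control and a locally bounded kernel. The Byrnes–Isidori form [13] needs output weights in the domain of the adjoint generator, which excludes averages over subregions.

This work improves the finite-time theorem of [1] in three steps.

1. For bounded rates and a uniformly positive definite control coefficient, tracking is exact with measurable coefficients and arbitrary square-integrable wells (Theorem 1).
2. When each region has a well of known sign, the bounds on rates and volume can be enforced, with gains fixed from known data. Tracking is exact once the limiters have been idle for a prescribed time (Theorem 2).
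3. For such wells and time-invariant, nondegenerate plants, an open-loop rank condition gives bounded rates and finite-time tracking of compatible references, after a start-up phase. If SR outputs are present, the references must be slow and the SR targets near the background (Theorem 3). The condition is necessary for pressure outputs, and necessary to first order in general (Theorem 4).

The main difficulty is that, in this generality, a bound on the input gives no Lipschitz bound on the perturbation. We split the perturbation with the heat semigroup, using a smoothing time that shrinks with the tracking error. One part is Lipschitz, and the other vanishes with the error.

Section 2 states the problem and Section 3 the results. Section 4 examines three well configurations and the limitations, and Section 5 concludes. The theorems are proved in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm or the measure of a set, $\|\cdot\|$ for operator norms, $\|\cdot\|_p$ for the norm of $L^p(V)$, and $\langle f,g\rangle=\int_Vfg$. The maps $\lceil\sigma\rfloor^{\gamma}=|\sigma|^\gamma\operatorname{sign}\sigma$, the set-valued $\operatorname{Sign}$ with $\operatorname{Sign}0=[-1,1]$, and the projection $\operatorname{sat}_M$ onto $[-M,M]$ act element-wise. Also, $[x]_+=\max(x,0)$, $\mathbf 1$ is the vector of ones, and a hat denotes the Laplace transform. All variables are dimensionless.

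## 2 Problem Statement

Let $V\subset\mathbb R^{n_d}$, $n_d\le3$, be a bounded connected Lipschitz domain. The pressure $u$ and the SR density $R$ satisfy

$$u_t=-Au+\sum_{j=1}^nb_jQ_j(t),\qquad A=-\nabla\cdot(\kappa(x)\nabla),\tag{1}$$

$$R_t=R\,\{\gamma_1(x)u_t-\gamma_2(x,t)[R-R^*(x)]\},\tag{2}$$

with no-flux boundary conditions and initial data $u^0,R^0$. Here $Q_j$ is the rate of well $j$, and $b_j=\mathcal B_j/\beta$, where $\beta$ is the compressibility, $\mathcal B_j\in L^2(V)$ and $\int_V\mathcal B_j=1$. The sign parameter of [1] is absorbed in $\gamma_1$, which may change sign in space.

For locally bounded $Q$, we take $u$ to be the mild solution. Following [1], we solve (2) by

$$R=e^{\gamma_1u}/Y,\qquad Y_t=-\gamma_2R^*Y+\gamma_2e^{\gamma_1u},\qquad Y(0)=e^{\gamma_1u^0}/R^0.\tag{3}$$

The net injected volume is $\Gamma(t)=\int_0^t\mathbf 1^\top Q$, and the mean pressure is $\bar u(t)=\bar u(0)+\Gamma(t)/(\beta|V|)$.

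Let $V_1,\dots,V_m\subset V$, $m=m_u+m_R$, be disjoint sets of positive measure, and let $\chi_i$ be the indicator of $V_i$ divided by $|V_i|$. The output $y=(y_u,y_R)$ is

$$y_i=\langle\chi_i,u\rangle\quad(i\le m_u),\qquad y_i=\langle\chi_i,R\rangle\quad(i>m_u).\tag{4}$$

The objective is to make $y$ equal a reference $r=(r_u,r_R)$ after a finite time, with continuous and bounded $Q$.

**Assumption 1.** The coefficients are measurable and $\kappa$ is symmetric. The eigenvalues of $\kappa$, and $\beta,\gamma_2,R^*$, lie between known positive constants. The functions $|\gamma_1|$ and $|\partial_t\gamma_2|$ have known bounds.

**Assumption 2.** The data satisfy $u^0,R^0\in L^\infty(V)$ and $R^0>0$. The derivative $\dot r$ is bounded and Lipschitz. The corresponding bounds are known.

**Assumption 3.** For each $i$ there is a nonempty set $\mathcal I_i$ of wells with $\mathcal B_j\ge0$ and $\mathcal B_j=0$ outside $V_i$. If $i>m_u$, there is a known sign $s_i$ such that $s_i\gamma_1$ and $R^0$ have known positive lower bounds where these $\mathcal B_j$ are nonzero. We put $s_i=1$ for $i\le m_u$.

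**Remark 1.** These conditions follow from Assumptions 2–5 of [1]. They involve no spatial derivatives, separation distances or compatibility of initial data, and none concerns the closed loop.

## 3 Output Feedback Tracking Control Design

Let $\sigma=y-r$. For a pressure output put $w_i=\chi_i$ and $\varrho_i=0$. For an SR output put $w_i=\chi_i\gamma_1R$ and $\varrho_i=-\langle\chi_i,\gamma_2R(R-R^*)\rangle$. With $\mathcal W(t)f=[\langle w_i,f\rangle]_{i=1}^m$ and $B_{ij}(t)=\langle w_i,b_j\rangle$, the error satisfies

$$\dot\sigma=BQ-\mathcal WAu+\varrho-\dot r.\tag{5}$$

We use the super-twisting law of [1], with a constant allocation matrix $C\in\mathbb R^{n\times m}$ and a base flow $Q_b$:

$$Q=Cv+Q_b,\qquad v=\nu-\zeta,\qquad \zeta=\bar kL\lceil\sigma\rfloor^{1/2},\qquad\dot\nu\in-L^2\operatorname{Sign}\sigma.\tag{6}$$

The control coefficient is $G=BC$, and the condition required of it is

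$$G(t)+G(t)^\top\succeq2\mu I,\qquad\mu>0.\tag{7}$$

We measure the error by $\mathcal E=|\zeta|+|G^{-1}\dot\sigma|$, using the right derivative, and we set $Q=0$ for $t<0$.

**Theorem 1.** *Let Assumptions 1–2 hold. Fix $\tau,\mu,L_Q,L_b>0$ and $\bar k\ge\sqrt{10/\mu}$. There is $L_0$, depending only on these numbers, on $V,C,\mathcal B_j,\chi_i$ and on the known bounds, such that the following holds for $L\ge L_0$.*

*Let $\tau\le t_0<t_1\le\infty$, and let $Q$ be measurable with $|Q|\le L_Q$ on $[0,t_1)$. Suppose that (6), (7) and $|Q_b|+|\dot Q_b|\le L_b$ hold on $[t_0,t_1)$. Then, on that interval,*

$$\mathcal E(t)\le\Big[c_0\big(\mathcal E(t_0)+\Omega\big)-\frac{L^2}{c_0}(t-t_0)\Big]_+,\qquad\Omega=\sup_{t<t_0}|Q(t)-Q(t_0)|,\tag{8}$$

*where $c_0$ depends only on $m$. In particular, $\sigma$ vanishes from time $t_0+c_0^2(\mathcal E(t_0)+\Omega)/L^2$ until $t_1$.*

*Proof.* See Appendix A. ∎

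**Remark 2.** The proof uses only that $\chi_i\in L^\infty(V)$, so the constant scaling of the SR errors in [1] can be absorbed in $\chi_i$. Both theorems of [1] establish $\|G-I\|\le\delta_B<1$, which gives (7) with $\mu=1-\delta_B$. Theorem 1 therefore yields finite-time tracking in both settings, including the one with demand constraints, without any further smallness condition on $\delta_B$.

**Remark 3.** The Lipschitz estimate of [1] is false under our hypotheses. Take a pressure region with $|V_1|<|V|$, let $\mathcal B_1=\chi_1$, and apply a unit step from $u=0$. At time $t$ after the step,
$$\tfrac d{dt}\langle\chi_1,Au\rangle=\beta^{-1}\|A^{1/2}e^{-At/2}\chi_1\|_2^2 .$$
This is unbounded as $t\downarrow0$, because $\chi_1\notin H^1(V)$.

### Demand and input constraints

From now on Assumption 3 holds, and $C_{ji}=s_i$ for $j\in\mathcal I_i$, with all other entries zero. Then $G$ is diagonal and positive. Given limits $\bar v,\bar\Gamma>0$, consider

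$$\begin{gathered}v=\operatorname{sat}_{\bar v}(\nu-\zeta),\qquad\dot\nu\in L^2\operatorname{Sign}(v-\nu),\qquad|\nu_i(0)|\le\bar v,\\ Q=\frac{Cv+Q_b}{\Lambda},\qquad\Lambda=\max\Big\{1,\frac{q}{\bar\Gamma-\Gamma},\frac{-q}{\bar\Gamma+\Gamma}\Big\},\qquad q=\mathbf 1^\top(Cv+Q_b).\end{gathered}\tag{9}$$

The first line is the conditioned algorithm of Seeber and Reichhartinger [9], and the second limits the volume. The limiters are *idle* when $v=\nu-\zeta$ and $\Lambda=1$. In that case (9) coincides with (6). If $WC=0$ and $WQ_b=D$, the demand $WQ=D$ is met whenever $\Lambda=1$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $|Q_b|+|\dot Q_b|\le L_b$, and fix $\bar v,\bar\Gamma,\tau>0$. There are $\bar k$ and $L_0$, depending only on these numbers, on $V,\mathcal B_j,\chi_i$ and on the known bounds, such that for $L\ge L_0$:*

1. *The closed loop (1), (2), (9) has a solution on $[0,\infty)$.*
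2. *Along every solution, $Q$ is continuous, $|Q_j|\le\bar v+L_b$, $|\Gamma|<\bar\Gamma$, and $u,R$ are bounded.*
3. *Along every solution, $\sigma(t)=0$ at each $t\ge\tau$ such that the limiters are idle on $[t-\tau,t]$.*

*Proof.* See Appendix B. ∎

### Boundedness of the well rates

We now ask when tracking can be sustained with bounded rates. Suppose that $\gamma_2$ does not depend on time, and put $a=\gamma_2R^*$. Define

$$\omega_i(s)=\begin{cases}\chi_i,&i\le m_u,\\ \chi_i\gamma_1R^*\dfrac{s+1}{s+a},&i>m_u,\end{cases}\qquad H_{ij}(s)=\langle\omega_i(s),(s+A)^{-1}b_j\rangle,\qquad\alpha_i=\int_V\omega_i(0).$$

**Assumption 4.** The coefficient $\gamma_2$ is independent of time, $\ln R^0\in L^\infty(V)$, and $\alpha\ne0$.

The last condition holds if $m_u\ge1$, or if $\gamma_1$ has a constant sign on some SR region.

Let $y^*=(0,y_R^*)$ be the output *at rest*, that is, for $u=0$ and $R=R^*$. Set
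$$\tilde y=\Big(y_u,\ y_R-y_R^*+\int_0^t(y_R-y_R^*)\Big),$$
and define $\tilde r$ in the same way. Appendix C shows that $H$ is the linearized transfer matrix from $Q$ to $\tilde y$.

Let $P$ be the orthogonal projector onto $\alpha^\perp$. A reference is *compatible* if $P\tilde r$ is bounded. This requirement comes from the plant. By (2), $R-R^*=\gamma_2^{-1}\partial_t(\gamma_1u-\ln R)$, so $\tilde y-\alpha\bar u$ is bounded whenever $Q$ and $\ln R$ are bounded. Every bounded pressure reference with $r_R=y_R^*$ is compatible. We also write
$$|r|_*=\sup_t\big(|\dot r|+|r_R-y_R^*|\big).$$

The matrix $N(s)=(sI+P)H(s)$ has no pole at the origin (Appendix C.1). The rank condition is

$$\operatorname{rank}N(s)=m\qquad\text{for all }\operatorname{Re}s\ge0.\tag{10}$$

This is a condition of minimum-phase type. The zero at $s=0$ that each linearized SR output has by construction has been factored out.

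The controller is started as follows. The wells are shut until time $t_0$. Afterwards (6) is applied with $\nu(t_0)=0$, $\sigma=y-r^\circ$, and

$$r^\circ(t)=r(t)+\Big[1-\frac{t-t_0}T\Big]_+^2\big(y(t_0)-r(t_0)\big),\qquad Q_b(t)=\int_{t_0}^tf(t-t')v(t')\,dt'.\tag{11}$$

The kernel $f$ is $e^{-t}$ times a real matrix polynomial, so it defines a stable finite-dimensional filter. It squares down the plant, an idea taken from finite-dimensional linear theory [12].

**Theorem 3.** *Let Assumptions 1–4 and (10) hold. There are $f$, $\bar k$ and $\varepsilon_*>0$, independent of the initial data and the reference, with the following property.*

*Take any initial data and any compatible reference with $|r|_*\le\varepsilon_*$. If $t_0$, then $T$, then $L$ are chosen large enough, the closed loop has a solution on $[0,\infty)$. Along every solution, $Q$ is continuous and bounded independently of $L$, $\ln R$ is bounded, and*
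$$y(t)=r(t)\qquad\text{for all }t\ge t_0+T.$$
*Moreover:*

1. *If $\tilde r$ is bounded, so is $\Gamma$.*
2. *If $\det(N(s)C)\ne0$ for $\operatorname{Re}s\ge0$, one may take $f=0$.*
3. *If $m_R=0$, no smallness of $|r|_*$ is needed, and $t_0,T>0$ are arbitrary.*

*Proof.* See Appendix C. ∎

Thus the two bounds assumed in [1] become conclusions, and the amplitude of the pressure references is unrestricted.

**Remark 4.** Let $Q^c$ be a constant rate and $u^c$ a corresponding solution of (1) with constant $u_t^c=\mathbf 1^\top Q^c/(\beta|V|)$. Subtracting $(u^c,Q^c)$ preserves (1)–(2) and replaces $R^*$ by $R^*+\gamma_1u^c_t/\gamma_2$. If this function has a positive lower bound, Theorem 3 applies around sustained operation at $Q^c$, with (10) evaluated for the new background.

For the converse, a *causal controller* is any rule for which $Q$ on $[0,t]$ depends on the reference only through its values on $[0,t]$. It may use the exact model and the full state.

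**Theorem 4.** *Let Assumptions 1–4 hold, let the plant start at rest, and suppose that (10) fails.*

1. *Suppose that $m_R=0$, or that the pressure rows of $H(s_0)$ are linearly dependent for some $\operatorname{Re}s_0>0$. For every causal controller and every $\varepsilon>0$, some smooth compatible reference with $|r|_*\le\varepsilon$ is not tracked in finite time with bounded $Q$.*
2. *For any $m_R$, there is a smooth $r^1$, vanishing near $t=0$, such that the references $r=y^*+\varepsilon r^1$ are compatible and have $|r|_*=O(\varepsilon)$, but no inputs with $\sup|Q|=O(\varepsilon)$ give $y\equiv r$ as $\varepsilon\to0$.*

*When (10) holds, the inputs excluded in item 2 exist for every such family of references.*

*Proof.* See Appendix D. ∎

## 4 Tracking in Three Well Configurations

### 4.1 Scenario 1: Distributed wells

Let $n=m$ and $\mathcal B_i=\chi_i$, and let $\gamma_1\neq0$, $\gamma_2$ and $R^*$ be constant on each SR region. Then (10) holds for every admissible $\kappa$, so Theorem 3 applies with $f=0$.

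Indeed, each $\omega_i(s)$ is a nonzero multiple of $\chi_i$. Suppose that $N(s)q=0$ with $\operatorname{Re}s\ge0$, and put $b=\sum q_jb_j$. If $s\ne0$, then $\psi=(s+A)^{-1}b$ satisfies $\langle\chi_i,\psi\rangle=0$ for all $i$. If $s=0$, identity (C1) below gives $\int_V b=0$, and the vector $[\langle\omega_i(0),A^{-1}b\rangle]_i$ is a multiple of $\alpha$. Adding a constant to $A^{-1}b$ again gives a solution of $(s+A)\psi=b$ with all $\langle\chi_i,\psi\rangle=0$.

In both cases $0=\int_Vb\bar\psi=s\|\psi\|_2^2+\|A^{1/2}\psi\|_2^2$. This forces $b=0$, and hence $q=0$.

### 4.2 Scenario 2: An obstruction to bounded rates

Let $V=(-1,1)$, with all coefficients equal to one. Take uniform wells on $(0.1,0.2)$, $(-0.2,-0.1)$ and $(-0.02,0.02)$. The pressure regions are
$$V_1=(0.05,0.25)\cup(-0.9,-0.3),\qquad V_2=-V_1,$$
and the SR region is $V_3=(-0.04,0.04)$. The regularity and separation conditions of [1] hold.

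By symmetry, the first two rows of $H$ differ by $(h,-h,0)$, where $h(s)=\langle\chi_1,(s+A)^{-1}(b_1-b_2)\rangle$. The function $A^{-1}(b_1-b_2)$ is odd, nondecreasing, and equal to $0.15$ on $(0.2,1)$. Therefore
$$h(0)\le0.15\,\frac{0.2-0.6}{0.8}<0,\qquad\lim_{s\to\infty}sh(s)=\frac1{0.8}>0.$$
So $h(s_0)=0$ for some $s_0>0$, and item 1 of Theorem 4 applies.

In particular, from rest every bounded input gives $\hat y_1(s_0)=\hat y_2(s_0)$. Let $r_1$ be a nonzero smooth nonnegative bump supported in $(0,\infty)$, and let $r_2=0$, $r_3=1$ and $\nu(0)=0$. The error system of [1] then starts at its origin, and stability would give $y\equiv r$, which no bounded input achieves. Hence the boundedness hypothesis of [1] cannot simply be deleted.

### 4.3 Scenario 3: Additional wells

Under Assumptions 1–4, finitely many additional wells, each uniform on an arbitrarily small ball, always suffice for (10).

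By Appendix C.1, $\det(NC)$ is analytic near the closed right half-plane and has a nonzero limit at infinity. So (10) fails at only finitely many points $s_0$. At each of them, let $N_b(s_0)$ be the column of $N$ generated by a source $b$. It is linear and continuous in $b\in L^2(V)$.

Suppose that $\eta^\top N_b(s_0)=0$ for all $b$. If $s_0\ne0$, linear independence of the $\omega_i(s_0)$ gives $(s_0I+P)\eta=0$, so $\eta=0$. If $s_0=0$, testing with mean-zero $b$ shows that $\sum_i(P\eta)_i\omega_i(0)$ is constant. Its integral is $\alpha^\top P\eta=0$, so $P\eta=0$. Taking $b=1$ then gives $\eta^\top\alpha=0$, and again $\eta=0$.

Thus $b\mapsto N_b(s_0)$ is onto $\mathbb C^m$. Indicators of small balls span a dense subspace of $L^2(V)$, so at most $m$ of them restore the rank at each $s_0$.

### 4.4 Comparison and limitations

| Hypothesis in [1] | Status here |
|---|---|
| $W^{1,\infty}$ and $H^2$ regularity near wells | Removed |
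| Wells separated from region boundaries | Removed |
| Regular, compatible initial data | Bounded data suffice (with $R^0$ bounded below where Assumptions 3–4 ask) |
| One sign of the SR response throughout $V$ | Known sign at the controlling wells |
| Small uncertainty in $G$ | Replaced by (7) |
| Forward-complete solution | Proved in Theorems 2 and 3 |
| Bounded rates and volume | Enforced in Theorem 2; proved under the hypotheses of Theorem 3 |

We treat only the discontinuous integral term, which is the case $l=-1$ of [1] and the one that rejects nonconstant perturbations exactly. Uniqueness of solutions is not claimed. In Theorem 3, $f$ and $\varepsilon_*$ depend on the model, and the shut-in may last several SR relaxation times. Fast references with SR outputs are covered only by Theorems 1 and 2. The physical simplifications are those of [1].

## 5 Conclusions

With bounded rates and a uniformly positive definite control coefficient, the super-twisting law tracks regional pressures and seismicity rates exactly in reservoirs with merely measurable coefficients. Whether bounded rates suffice is a property of the plant. Condition (10) characterizes it for pressure outputs, and guarantees it for slow compatible references near the background when SR outputs are present. A criterion for large and fast SR transients remains open.

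## Appendix A. Proof of Theorem 1

Constants $c$ may change from line to line. They depend only on the quantities allowed for $L_0$, and never on $L$. Sections A.1 and A.2 adapt estimates from [1].

### A.1 Boundedness of the diffusion process

Let $\lambda_k$, $k\ge1$, be the positive eigenvalues of $A$, with orthonormal eigenfunctions $e_k$. The Poincaré inequality bounds $\lambda_1$ from below. The semigroup $e^{-At}$ is contractive on $L^\infty$, and $\|e^{-At}\|_{L^2\to L^\infty}\le c(1+t^{-n_d/4})$ [14, Chs. 4 and 6]. Integrating in time and using the spectral gap gives

$$\|\psi\|_\infty\le c\|A\psi\|_2\qquad\text{for mean-zero }\psi\in D(A).\tag{A1}$$

For a bounded scalar signal $f$ and $b\in L^2(V)$, define
$$f^\lambda(t)=\int_0^\infty\lambda e^{-\lambda t'}f(t-t')\,dt',\qquad\mathcal M_bf=\sum_{k\ge1}\langle b,e_k\rangle f^{\lambda_k}e_k.$$
By Parseval's identity, $\mathcal M_bf$ is continuous in $L^2$ and $\|\mathcal M_bf\|_2\le\|b\|_2\sup|f|$. If $f$ is Lipschitz, so is $\mathcal M_bf$, with the constant multiplied by $\|b\|_2$. If $b\in D(A)$, the identity $\dot f^\lambda=\lambda(f-f^\lambda)$ makes $\mathcal M_bf$ Lipschitz with constant $2\|Ab\|_2\sup|f|$.

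The mild solution satisfies

$$Au=Ae^{-At}u^0+\sum_j\mathcal M_{b_j}Q_j.\tag{A2}$$

Hence $p=u-\bar u$ obeys $\|p\|_\infty\le2\|u^0\|_\infty+c\sup|Q|$. For $t\ge\tau$, both $Au$ and $u_t$ are bounded in $L^2$.

### A.2 Boundedness of the SR dynamics

By (3), the function $S=Re^{-\gamma_1p}$ solves
$$S_t=(\gamma_1\dot{\bar u}+\gamma_2R^*)S-\gamma_2e^{\gamma_1p}S^2.$$
The first coefficient is bounded, and the second has a positive lower bound. Comparison with a logistic equation gives $R\le c$, with no bound on $\Gamma$ required.

Then (2) gives $\|R_t\|_2\le c$ for $t\ge\tau$. Consequently $\mathcal W$, $B$ and $\varrho$ are bounded and Lipschitz on $[t_0,t_1)$, and $\|G\|\le g$ for a constant $g$. By (7), $\|G^{-1}\|\le1/\mu$, so $G^{-1}$ is Lipschitz too. On this interval $\sigma$ is $C^1$ and $|\dot\sigma|\le c$.

### A.3 Splitting of the memory term

**Lemma 1.** *Let $E:\mathbb R\to(0,\infty)$ be nonincreasing and $\ell$-Lipschitz, and put $\theta=E/\ell$. Let $f$ be bounded, with $|f|\le E$ on $(-\infty,t_*)$. On that interval,*
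$$\|(I-e^{-\theta(t)A})\mathcal M_bf(t)\|_2\le2\|b\|_2E(t),$$
*and $t\mapsto e^{-\theta(t)A}\mathcal M_bf(t)$ is Lipschitz with constant $2\|b\|_2\ell$.*

*Proof.* Since $E(t-t')\le E(t)+\ell t'$, we have $|f^\lambda|\le E+\ell/\lambda$. Therefore
$$(1-e^{-\lambda\theta})|f^\lambda|\le E+\lambda\theta\,\ell/\lambda=2E.$$
Since $-1\le\dot\theta\le0$, almost everywhere
$$\Big|\frac d{dt}\big(e^{-\lambda\theta}f^\lambda\big)\Big|=\lambda e^{-\lambda\theta}\big|f-(1+\dot\theta)f^\lambda\big|\le\ell(2\lambda\theta+1)e^{-\lambda\theta}\le2\ell.$$
Both bounds are uniform in $\lambda$, and Parseval's identity completes the proof. ∎

### A.4 A Lyapunov estimate

The function below is of the smooth, passivity-based kind used in [7].

**Lemma 2.** *Let $\sigma,z$ be absolutely continuous, let $\xi=(\zeta,z)$, and suppose that*

$$\dot\sigma=G(z-\zeta+d),\qquad\dot z\in-L^2\operatorname{Sign}\sigma+\delta,\tag{A3}$$

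*with (7), $\|G\|\le g$ and $\mu\bar k^2\ge10$. There are a continuous function $\mathcal V(\xi)$ and constants $K\ge2$, $\ell_0>0$, depending only on $m$, such that $2|\xi|\le\mathcal V\le K|\xi|$. Where $\xi\ne0$, $\mathcal V$ is locally absolutely continuous in time, and $\dot{\mathcal V}\le-\ell_0L^2$ at almost every such time at which*

$$|\delta|\le\frac{L^2}{16},\qquad|d|\le\frac{\sqrt{\mu/8}}{g\bar k}|\xi|.\tag{A4}$$

*Proof.* Put $e=z-\zeta$ and
$$U=\sum_i\Big(\tfrac23|\zeta_i|^3-z_i\lceil\zeta_i\rfloor^2+\tfrac23|z_i|^3\Big).$$
Young's inequality gives $U\ge\frac13\sum|z_i|^3$, and $U>0$ if $z=0$ and $\zeta\ne0$. By homogeneity, $\mathcal V=c_UU^{1/3}$ has the stated bounds for suitable $c_U$ and $K$. As a function of $(\sigma,z)$, $U$ is $C^1$, with
$$\nabla_\sigma U=-\bar k^2L^2e,\qquad\nabla_zU=2\lceil z\rfloor^2-\lceil\zeta\rfloor^2.$$

For every $\varsigma_i\in\operatorname{Sign}\zeta_i$,
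$$\varsigma_i\big(2\lceil z_i\rfloor^2-\lceil\zeta_i\rfloor^2\big)\ge\tfrac14(z_i^2+\zeta_i^2)-5e_i^2.$$
Indeed, if $z_i\zeta_i\le0$, the left side is at least $-2z_i^2-\zeta_i^2$, while $e_i^2\ge z_i^2+\zeta_i^2$. Otherwise the difference of the two sides is $\frac{27}4z_i^2-10z_i\zeta_i+\frac{15}4\zeta_i^2\ge0$.

Using $g|e||d|\le\frac\mu2|e|^2+\frac{g^2}{2\mu}|d|^2$ and $|\nabla_zU|\le2|\xi|^2$, we obtain
$$\dot U\le-L^2\Big(\frac{\mu\bar k^2}2-5\Big)|e|^2+\frac{g^2\bar k^2L^2}{2\mu}|d|^2-\Big(\frac{L^2}4-2|\delta|\Big)|\xi|^2.$$
Under (A4) this is at most $-L^2|\xi|^2/16$. The claim follows with $\ell_0=c_U^3/(48K^2)$. ∎

### A.5 Finite-time convergence

*Step 1: isolating a small rough part.* For $b'\in H^1(V)$, the spectral theorem gives
$$\|(I-e^{-\theta_0A})b_j\|_2\le\|b_j-b'\|_2+c\sqrt{\theta_0}\,\|\nabla b'\|_2.$$
Given $\epsilon>0$, we can therefore fix $\theta_0>0$, uniformly over the admissible coefficients, so that $b_j^\sharp=(I-e^{-\theta_0A})b_j$ satisfies $\sum_j\|b_j^\sharp\|_2\le\epsilon$. By (5), (A2) and Sections A.1–A.2,
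$$G^{-1}\dot\sigma=\nu-\zeta+\phi-G^{-1}\mathcal WX,\qquad X=\sum_j\mathcal M_{b_j^\sharp}Q_j,$$
where $\phi$ has a Lipschitz constant $c_\epsilon$ independent of $L$.

*Step 2: the envelope.* Let $\ell=\ell_0L^2$, take any $\epsilon'>0$, and set
$$E(t)=\epsilon'+\big[4K(\mathcal E(t_0)+\Omega)-\ell\,[t-t_0]_+\big]_+ .$$
Let $[t_0,t_*)\subset[t_0,t_1)$ be the maximal interval on which $|\zeta|<E$. It is nonempty.

Define $Q'=\operatorname{sat}_{L_Q}(C\nu+Q_b)$ for $t\ge t_0$, extend it by the constant $Q'(t_0)$ to earlier times, and put $Q''=Q-Q'$. Then $Q'$ is Lipschitz with constant $c(L^2+1)$, and $|Q''_j|\le2L_Q$. Since $Q=\operatorname{sat}_{L_Q}Q$, we have $|Q''_j|\le\|C\||\zeta|$ after $t_0$. Before $t_0$, we have $|Q''_j|\le\Omega+\|C\||\zeta(t_0)|$. Thus $|Q''_j|\le(1+\|C\|)E$ on $(-\infty,t_*)$.

*Step 3: reduction to (A3).* With $\theta=E/\ell$, write $X=X'+X''$, where
$$X'=\sum_j\big(\mathcal M_{b_j^\sharp}Q_j'+e^{-\theta A}\mathcal M_{b_j^\sharp}Q''_j\big),\qquad X''=\sum_j(I-e^{-\theta A})\mathcal M_{b_j^\sharp}Q_j''.$$
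On $[t_0,t_*)$, Section A.1 and Lemma 1 give
$$\|X'\|_2\le3\epsilon L_Q,\qquad\|\dot X'\|_2\le c\epsilon(L^2+1),\qquad\|X''\|_2\le c\epsilon E.$$
Hence $z=\nu+\phi-G^{-1}\mathcal WX'$ and $d=-G^{-1}\mathcal WX''$ satisfy (A3) with
$$|d|\le c\epsilon E,\qquad|\delta|\le c_\epsilon+c\epsilon L^2,$$
after enlarging $c_\epsilon$. Here $c$ is independent of $\epsilon$, and both constants are independent of $E$. Choose $\epsilon$, and then $L_0$, so that
$$c\epsilon\le\min\Big\{\frac1{32},\frac1{2K},\frac{\sqrt{\mu/8}}{g\bar kK}\Big\},\qquad L_0^2\ge32c_\epsilon.$$

*Step 4: invariance.* Since $z=G^{-1}\dot\sigma+\zeta-d$, at time $t_0$ we have $|\xi|\le2\mathcal E+|d|\le E/K$. So $\mathcal V(t_0)\le E(t_0)$.

Wherever $\mathcal V>E$ in $[t_0,t_*)$, we have $E<K|\xi|$. Then (A4) holds, and $\dot{\mathcal V}\le-\ell\le\dot E$ almost everywhere on that set. It follows that $\mathcal V\le E$ throughout $[t_0,t_*)$. In particular $|\zeta|\le E/2$, and continuity forces $t_*=t_1$.

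Finally, $\mathcal E\le3|\xi|+|d|\le2E$. Since $\mathcal E$ does not depend on $\epsilon'$, letting $\epsilon'\to0$ proves (8) with $c_0=\max\{8K,1/(2\ell_0)\}$. ∎

## Appendix B. Proof of Theorem 2

*Bounds.* The definition of $\Lambda$ gives $|\Gamma+\dot\Gamma|\le\bar\Gamma$, so $|\Gamma(t)|\le\bar\Gamma(1-e^{-t})$. Thus $Q$ is continuous, and $|Q_j|\le\bar v+L_b$. Sections A.1–A.2 bound $u$ and $R$, which proves item 2. By (3), $Y$ is then bounded on the wells of Assumption 3 in the SR regions, so $R$ has a positive lower bound there. Since $G$ is diagonal, (7) holds with some $\mu$ independent of the gains. Take $\bar k=\sqrt{10/\mu}$.

*Tracking.* The bound $|\nu_i|\le\bar v$ is invariant, so $|\zeta_i|\le2\bar v$ when the limiters are idle. Apply Theorem 1 on $[t-\tau/2,t)$, with $\tau/2$ in place of $\tau$. The quantity $\mathcal E(t-\tau/2)+\Omega$ has a bound independent of $L$, of $t$ and of the solution. After increasing $L_0$, estimate (8) gives $\sigma(t)=0$.

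*Existence.* Apply (9) in sample-and-hold form, keeping $v$, $Q$ and $\dot\nu$ constant on steps of length $h<1/2$. After $k$ steps, $\bar\Gamma-|\Gamma^h|\ge(1-h)^k\bar\Gamma$. So the denominators in (9) stay away from zero on bounded intervals. Along a sequence $h\to0$, $Q^h$ converges weak-$*$ in $L^\infty$ to some $Q$, and $\nu^h,\Gamma^h$ converge locally uniformly.

Each Fourier coefficient of $u^h$ then converges locally uniformly, and (A2) bounds $A(u^h-e^{-At}u^0)$ in $L^2$. Hence $u^h$ converges in $L^2$, locally uniformly in time, to the solution driven by $Q$. The $u^h$ are uniformly bounded on bounded intervals, so (3) gives the same convergence for $R^h$.

Therefore $\sigma^h$, $v^h$ and $Q^h$ converge locally uniformly, and the algebraic relations in (9) pass to the limit. We always have $|\dot\nu_i|\le L^2$. Near any time at which $v_i\ne\nu_i$, the derivative $\dot\nu_i^h$ equals $L^2\operatorname{sign}(v_i-\nu_i)$ for small $h$. So the inclusion holds as well. ∎

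## Appendix C. Proof of Theorem 3

Here constants $c,c_1,c_2$ depend only on the plant and on $f$.

### C.1 The allocation filter

Let $\mathcal A$ be the Banach algebra of functions $\text{const}+\hat k(s)$ with $k\in L^1(0,\infty)$. Its elements act by convolution as causal bounded operators on bounded signals. We use the Wiener–Gelfand theorem [15]: finitely many elements of $\mathcal A$ with no common zero in $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ generate $\mathcal A$ as an ideal.

Put $\alpha(s)=[\int_V\omega_i(s)]_i$, and let $b_j^\perp$ be the mean-zero part of $b_j$. Write $\omega_i(s)=\omega_i(\infty)+\hat k_i(s)$, where $k_i=0$ for pressure and $k_i=\chi_i\gamma_1R^*(1-a)e^{-at}$ for SR. Then
$$H(s)=\frac{\alpha(s)\mathbf 1^\top}{\beta|V|s}+\hat\Phi(s),\qquad \Phi_{ij}(t)=\langle\omega_i(\infty),e^{-At}b_j^\perp\rangle+\int_0^t\langle k_i(t-t'),e^{-At'}b_j^\perp\rangle\,dt'.$$

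Both $\Phi$ and $\dot\Phi$ are integrable against some growing exponential. For the first term, expand in eigenfunctions: the coefficients are absolutely summable by Cauchy–Schwarz. For the second, differentiate $k_i$. Moreover, since $P\alpha=0$,
$$\frac{(sI+P)\alpha(s)}s=\alpha(s)+P\,\frac{\alpha(s)-\alpha}s,\qquad\frac1s\Big(\frac{s+1}{s+a}-\frac1a\Big)=\frac{a-1}{a(s+a)}.$$
So $N$ is a constant plus the transform of an exponentially integrable kernel. It is analytic near the closed right half-plane, and both $N$ and $(N(s)-N(0))/s$ have entries in $\mathcal A$. Also,

$$\alpha^\top N(0)=\frac{|\alpha|^2}{\beta|V|}\mathbf 1^\top.\tag{C1}$$

The matrix $G_*=N(\infty)C$ is the value of $G$ at $R=R^*$, so it is invertible.

By (10), the maximal minors of $N$ generate $\mathcal A$. Combining the corresponding adjugates gives a right inverse $F_0$ of $N$ over $\mathcal A$, which may be taken real. The matrix $F_1=C+F_0(G_*-NC)$ satisfies $NF_1=G_*$ and $F_1(\infty)=C$.

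The functions $t^ke^{-t}$ span a dense subspace of $L^1(0,\infty)$. We can thus choose $f$ of the required form with $F=C+\hat f$ so close to $F_1$ that $NF$ is invertible over $\mathcal A$. If $\det(NC)$ has no zero in the closed right half-plane, $F=C$ already has this property.

### C.2 Estimates in terms of the output

Move the time origin to $t_0$, also in the integrals defining $\tilde y$ and $\tilde r$. This changes $\tilde r$ by a constant. Put $\rho=\ln(R/R^*)$ and $\varphi(\rho)=e^\rho-1-\rho$, so that
$$\rho_t=\gamma_1u_t-a\rho-a\varphi(\rho).$$
Define
$$\iota=\|Au(0)\|_2+\|\rho(0)\|_\infty,\qquad\Xi(t)=\sup_{[0,t]}\big(\|\rho\|_\infty+\|u_t\|_2\big).$$
In this subsection $\Xi(t)\le1$, and all suprema are over $[0,t]$. Write $u=u_h+u_f$ with $u_h=e^{-At}u(0)$. By (A1), $\|u_h-u(0)\|_\infty+\|\partial_tu_h\|_2\le c\iota$.

*The linear part of the output.* Let $J=\int_0^t(e^\rho-1)$. Then $\rho=\rho(0)+\gamma_1(u-u(0))-aJ$, and so
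$$J_t+aJ=\gamma_1u_f+\Delta,\qquad\Delta=\rho(0)+\gamma_1(u_h-u(0))+\varphi(\rho).$$
Since $\|\rho_t\|_2\le c\,\Xi$, we have $\|\Delta\|_2+\|\Delta_t\|_2\le c(\iota+\Xi^2)$.

For an SR output, $\tilde y_i=\langle\chi_iR^*,J+J_t\rangle$. The function $J+J_t$ is obtained from $\gamma_1u_f+\Delta$ by the uniformly stable point-wise filter $(s+1)/(s+a)$. Consequently $\tilde y=y^{\rm lin}+\varpi$, where $y^{\rm lin}$ is the response of $H$ to $Q$, $y^{\rm lin}(0)=0$, and

$$\dot y^{\rm lin}+Py^{\rm lin}=NQ,\qquad|\dot\varpi|\le c(\iota+\Xi^2),\qquad|\varpi|\le c(\|u(0)\|_2+\iota+\Xi^2).\tag{C2}$$

*Small or slow inputs.* Suppose that $Q=q_1+q_2$, with $q_2(0)=0$ and $|q_1|,|\dot q_2|,|\mathbf 1^\top q_2|\le M$. We claim that

$$\Xi\le c(\iota+M+\Xi^2).\tag{C3}$$

Let $p_1,p_2$ be the mean-zero responses to $q_1,q_2$ from zero data, and put $u'=u_h-u(0)+p_1$. Then $\partial_tp_2$ is the mean-zero response to $\dot q_2$, and $|\dot{\bar u}|\le cM$. Section A.1 gives
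$$\|u'\|_\infty+\|u'_t\|_2+\|\partial_t(u-u')\|_\infty\le c(\iota+M).$$
This bounds $\|u_t\|_2$. The bound on $\|\rho\|_\infty$ follows by variation of constants in
$$(\partial_t+a)(\rho-\gamma_1u')=-a\gamma_1u'+\gamma_1\partial_t(u-u')-a\varphi(\rho).$$

*Inversion.* In closed loop $Q=Fv$, so $v=(NF)^{-1}(\dot y^{\rm lin}+Py^{\rm lin})$. With $Z=F(NF)^{-1}$, take $q_1=Z\dot y^{\rm lin}$ and $q_2=ZPy^{\rm lin}$. Then $q_2(0)=0$ and $\dot q_2=ZP\dot y^{\rm lin}$. Since $NZ=I$ and $\alpha^\top P=0$,
$$\alpha^\top N(0)Z(s)P=-s\,\alpha^\top\frac{N(s)-N(0)}s\,Z(s)P.$$
By (C1), $\mathbf 1^\top q_2$ is therefore the image of $\dot y^{\rm lin}$ under an operator with entries in $\mathcal A$. So (C3) applies with $M=c\sup|\dot y^{\rm lin}|$. Together with (C2), this yields $c_1\ge1$ such that

$$\begin{aligned}\Xi&\le c_1\big(\iota+\sup|\dot{\tilde y}|+\Xi^2\big),\\ |v|&\le c_1\big(\iota+\sup|\dot{\tilde y}|+\Xi^2+\sup|P\tilde y|+\|u(0)\|_2\big).\end{aligned}\tag{C4}$$

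### C.3 Boundedness of the closed loop

We return to the original clock, keeping $t_0$ as the lower limit of the integrals. While $\|\rho\|_\infty\le1$, Assumption 3 gives (7) and $\|G\|\le g$, with $\mu$ and $g$ depending only on the plant. Take $\bar k=\sqrt{10/\mu}$ and $\Xi_*=1/(4c_1)$. The number $\varepsilon_*<\Xi_*$ is fixed below.

During the shut-in, $Au\to0$ in $L^2$ and $u\to\bar u$ uniformly. By (3), $\rho\to0$ uniformly. Choose $t_0$ so that $\iota\le\varepsilon_*$ and $|y_R(t_0)-y_R^*|\le\varepsilon_*$. Then choose $T>2|y(t_0)-r(t_0)|/\varepsilon_*$. On $[t_0,\infty)$ the reference $r^\circ$ is compatible, satisfies Assumption 2, and has $|r^\circ|_*\le4\varepsilon_*$. Set
$$\bar v=1+c_1\big(\sup_{t\ge t_0}|P\tilde r^\circ|+\|u(t_0)\|_2\big).$$

Along a solution, $\Xi$ is continuous by Section A.1 and (3). Consider the maximal interval $[t_0,t_1)$ on which $\Xi<\Xi_*$ and $|v|<\bar v$. There $Q$, $Q_b$ and $\dot Q_b$ have bounds independent of $L$, so Theorem 1 applies for large $L$.

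At $t_0$ we have $\sigma=0$, $Q=0$ and $\Omega=0$, and so $\mathcal E(t_0)\le c\varepsilon_*$. By (8), $|\dot\sigma|\le c\varepsilon_*$. This constant is independent of $\bar v$ and $L$, because $c_0$ depends only on $m$. Estimate (8) also shows that $\sigma=O(L^{-2})$ and that $\sigma$ vanishes after a time $O(L^{-2})$. For large $L$ this time is less than $T$, and
$$|\tilde y-\tilde r^\circ|\le\varepsilon_*,\qquad|\dot{\tilde y}|\le c_2\varepsilon_*.$$

Fix $\varepsilon_*$ by $c_1(2+c_2)\varepsilon_*=\Xi_*/4$. Then (C4) gives
$$\Xi\le\Xi_*/2,\qquad|v|\le\bar v-1+\Xi_*/2.$$
Neither threshold can be reached, so these bounds hold as long as the solution exists, and $y=r$ from time $t_0+T$ on.

For existence, apply the construction of Appendix B from time $t_0$, with saturation level $\bar v$, with $\Lambda\equiv1$, and with $Q_b$ from (11). The convolution passes to the limit with $v^h$. The bounds above show that this global solution never saturates, so it solves (6).

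Since $\tilde y-\alpha\bar u$ is bounded and $\alpha\ne0$, boundedness of $\tilde r$ implies that of $\bar u$, and hence of $\Gamma$.

If $m_R=0$, then $G$ is constant and $\varpi_i=\langle\chi_i,u_h\rangle$. The second line of (C4) then holds without $\Xi$ and without any smallness, with $\iota=\|Au(t_0)\|_2$. For any $t_0,T>0$ and large $L$, estimate (8) gives
$$|\dot y|\le\sup|\dot r^\circ|+gc_0\mathcal E(t_0),\qquad|Py|\le\sup|Pr^\circ|+1.$$
These bounds do not involve $\bar v$ or $L$. Taking $\bar v$ above the resulting bound on $|v|$ closes the same argument. ∎

## Appendix D. Proof of Theorem 4

Choose $s_0$ with $\operatorname{Re}s_0\ge0$ and $\eta\ne0$ such that $\eta^\top N(s_0)=0$, with $\eta$ real if $s_0=0$.

*A signal outside the range of $N$.* Let $h$ be a smooth real signal vanishing near $t=0$, chosen as follows.

- If $\operatorname{Re}s_0>0$, take $h$ compactly supported with $\eta^\top\hat h(s_0)\ne0$. For bounded $Q$, the transform of $\eta^\top NQ$ vanishes at $s_0$. Hence $\sup|h-NQ|\ge\delta_0$ for some $\delta_0>0$ independent of $Q$.
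- If $\operatorname{Re}s_0=0$, take $h=\operatorname{Re}(\bar\eta e^{s_0t})$ for $t\ge1$. As $x\downarrow0$, the quantity $x\eta^\top\hat h(s_0+x)$ has a nonzero limit, whereas
$$|x\eta^\top N(s_0+x)\hat Q(s_0+x)|\le|\eta^\top N(s_0+x)|\sup|Q|\to0.$$
Hence even $\limsup_{t\to\infty}|h-NQ|\ge\delta_0>0$ for every bounded $Q$.

Solve $\dot{\tilde r}^1+P\tilde r^1=h$ from zero data. Set $r_u^1=\tilde r^1_u$, and solve $\dot r_R^1+r_R^1=\dot{\tilde r}^1_R$ from zero data. Then $P\tilde r^1$, $r^1_R$, $\dot r^1$ and $\ddot r^1$ are bounded. So $r=y^*+\varepsilon r^1$ is compatible, $\tilde r=\varepsilon\tilde r^1$, and $|r|_*=O(\varepsilon)$.

*Item 2.* Suppose that $\sup|Q|=O(\varepsilon)$. Then $\|u_t\|_2=O(\varepsilon)$ by (A2). Estimate (C3) with $q_2=0$ and $\iota=0$, together with the continuity of $\|\rho\|_\infty$, gives $\Xi=O(\varepsilon)$. If $y\equiv r$, then (C2) yields $\sup|h-NQ/\varepsilon|=O(\varepsilon)$. This contradicts the lower bound $\delta_0$.

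*Item 1.* If $m_R=0$ and $\operatorname{Re}s_0=0$, finite-time tracking of $\varepsilon r^1$ would give $NQ=\varepsilon h$ for large $t$. This is impossible with bounded $Q$.

In the remaining cases the pressure rows of $H(s_0)$ are dependent for some $\operatorname{Re}s_0>0$, because $s_0I+P$ is invertible. So there is $\eta_u\ne0$ such that $\eta_u^\top\hat y_u(s_0)=0$ for every bounded input.

Choose a small $\psi\in C_c^\infty((0,1);\mathbb R^{m_u})$ with $\eta_u^\top\hat\psi(s_0)\ne0$, and $T_1\ge1$ with $|e^{-s_0T_1}|\le1/3$. For each binary sequence $(j_k)_{k\ge0}$, take
$$r_u(t)=\sum_kj_k\psi(t-kT_1),\qquad r_R=y_R^*.$$
These references are compatible, and $|r|_*\le\varepsilon$ if $\psi$ is small enough. The numbers
$$\eta_u^\top\hat r_u(s_0)=\eta_u^\top\hat\psi(s_0)\sum_kj_ke^{-s_0kT_1}$$
are distinct for distinct sequences, since the first differing term dominates the rest. So they form an uncountable set.

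Suppose that a causal controller tracks all these references in finite time with bounded inputs. For each sequence there is then an integer $k_*$ such that
$$\eta_u^\top\hat r_u(s_0)=-\int_0^{k_*T_1}e^{-s_0t}\,\eta_u^\top(y_u-r_u)\,dt.$$
By causality, the right side is determined by $k_*$ and $j_0,\dots,j_{k_*-1}$. It takes only countably many values, which is a contradiction.

*The final assertion.* If (10) holds, start the controller of Theorem 3 at a time $t_0>0$ up to which $r^1$ vanishes. Then $\iota=0$, $r^\circ=r$ and $\mathcal E(t_0)=\Omega=0$. For small $\varepsilon$, Section C.3 and (8) give $y\equiv r$, and (C4) gives $\sup|Q|=O(\varepsilon)$. ∎
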